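# Gradient Noise Can Remove Curvature Bias In Local Smoothing Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boundary of a microarray spot can be located by sliding a disc along a ray, cutting it in two, and maximizing the difference between the two local averages. Qiu and Sun (2007) chose the cut either by searching all directions or, more cheaply, from an estimated image gradient. This paper determines the effect of that shortcut. We consider a fixed ray in a regular grid of $N$ pixels, a twice continuously differentiable boundary, and independent errors with bounded densities and all moments. The tangent slope must satisfy a Diophantine condition, which holds on almost every ray if the curvature does not vanish. For bandwidths $h=N^{-a}$ with $1/4<a<1/2$, the gradient estimator has error of exact order $N^{-2/3}h^{-1/3}$, and its limit law is a symmetric scale mixture of Chernoff's distribution. The noise in the gradient removes the curvature bias. Where the curvature is nonzero, the shortcut therefore converges faster than the full search for $1/4<a<2/7$, and more slowly for $a>2/7$. Tilting the cut on purpose gives asymptotically exact confidence intervals of length $N^{-2/3+\gamma}$, for any small $\gamma>0$.

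**Key Words:** Boundary curves; Chernoff's distribution; Confidence intervals; Cube root asymptotics; Curvature bias; Gradient estimation; Image segmentation; Jump location curves; Regular grids.

## 1 Introduction

This paper studies the accuracy of boundary estimation in spotted microarray images. Each grid cell of such an image contains one spot, whose pixels must be separated from the background before a gene expression level can be computed. Qiu and Sun (2007) estimated the boundary along each ray from the center of the cell by comparing kernel averages over the two halves of a small disc. Their first procedure tries every dividing line. Their second uses only the line orthogonal to an estimated gradient. They expected the randomness of the gradient to cost some efficiency, and found little loss in simulations. *What does this randomness actually do to the estimator?*

Existing theory does not answer the question. Estimators that maximize a contrast over rotated windows go back to Müller and Song (1994) and Qiu (1997), and Gijbels *et al.* (2006) divided neighborhoods by an estimated gradient for denoising. For the gradient procedure with bandwidth $h$ on $N$ pixels, Qiu and Sun (2007) proved a uniform error bound $O(h)$, which under their conditions is larger than $N^{-1/4}$. Bengs *et al.* (2019) obtained normal limits and confidence sets for a rotated difference of smooth kernels, on the scale $N^{-1/2}$ of one pixel. Finer accuracy is possible. The minimax rate for twice differentiable boundaries under random designs is $N^{-2/3}$ (Korostelev and Tsybakov 1993). For regular grids, Hall and Raimondo (1998) obtained nearly optimal $L_1$ bounds for local linear approximations, whose pointwise behavior depends on arithmetic properties of the slope. These finer results give rates rather than limit laws, and do not cover either of the two procedures.

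We derive the limit law of the gradient procedure on the regular grid. The gradient noise has two effects. It flattens the peak of the criterion, which increases the random error by a power of $N$. For small bandwidths it also makes the dividing line cross the boundary only once, which removes the curvature bias. Over a range of bandwidths the second effect wins, and the noisy gradient outperforms both the full search and the true tangent. The same mechanism yields confidence intervals whose length is within an arbitrarily small power of $N^{-2/3}$.

Two ideas in the analysis have precedents. A misspecified split leads to the cube root asymptotics of Chernoff (1964) and Kim and Pollard (1990), as shown for decision trees by Bühlmann and Yu (2002) and Banerjee and McKeague (2007). In threshold regression with a random design and a shrinking jump, Lee and Wang (2023) found that ignoring the slope of the threshold curve changes the drift of the limiting criterion without moving its peak. In our problem the error in the slope is random, tends to zero, comes from the same data, and interacts with the pixel lattice.

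Section 2 describes the procedures. Their limit theory is given in Section 3 and used to compare them in Section 4. Section 5 contains some remarks, and the proofs are in the appendices.

## 2 Three Segmentation Procedures

We formulate the problem in Section 2.1, recall the two existing procedures in Section 2.2, and introduce a third in Section 2.3.

### 2.1 Formulation of the problem

The pixels $p$ form a square grid of spacing $1/n$ in $\Omega=[-1/2,1/2]^2$, and $N=n^2$. The boundary curve $\Gamma$ lies in the interior of $\Omega$ and has a positive periodic radius function $r(\cdot)$. We observe
$$Z_p=f(p)+\varepsilon_p ,$$
where $f=f_1$ on and inside $\Gamma$ (the foreground), and $f=f_2$ outside $\Gamma$ (the background).

Fix an angle $\theta$, write $r=r(\theta)$, and let $P$ be the corresponding point of $\Gamma$. We use coordinates $(u,v)$ centered at $P$, with $u$ along the tangent and $v$ along the outward normal. Near $P$ the curve is $v=-\kappa u^2/2+o(u^2)$, where $\kappa$ is the curvature. The ray makes an angle $\alpha\in(-\pi/2,\pi/2)$ with the normal. The jump size is $J=f_1(P)-f_2(P)$.

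### 2.2 Direction search and gradient estimation

Let $K$ be a kernel supported on the unit disc. For a point $x$ on the ray, give pixel $p$ the weight $K((p-x)/h)$. A line through $x$ divides the pixels into two groups, with any pixels on the line all assigned to one side. The *contrast* is the absolute difference between the two weighted averages of the $Z_p$.

The *search estimator* $\widehat r$ is the distance from the origin to the point $x$ obtained by maximizing the contrast over both $x$ and the line.

The *gradient estimator* $\widehat r^{\,*}$ maximizes over $x$ only. Its line is orthogonal to the gradient $G(x)$ of the plane fitted to the data by least squares with the same weights.

As suggested by Qiu and Sun (2007), $x$ ranges over a fixed closed segment of the ray that lies in the interior of $\Omega$ and has $P$ as an interior point. The contrast is discontinuous, so a "maximizer" means any measurable choice within $(nh)^{-2}$ of the supremum.

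### 2.3 Segmentation by a tilted line

The following picture motivates our results. Maximizing the contrast amounts to minimizing the weighted area between the line and $\Gamma$. For a given direction, this happens when half of the weighted length of the line lies in the foreground. A line parallel to the tangent of a convex spot must move inward by order $h^2$ to achieve this. A line through $P$ that is tilted enough to cross $\Gamma$ only at $P$ achieves it already.

This suggests the following *tilted estimator* $\widetilde r$. Fix $t\in[1/6,1/3)$ and take $h=N^{-1/3}$.

1. Run the direction search and record the selected direction.
2. Rotate it by the angle $\psi=N^{-t}U$, where $U$ is uniform on $[1,2]$ and independent of the data.
3. Keep this direction fixed and maximize the contrast along the ray.

The random factor $U$ keeps the line away from directions in which the pixels are unevenly spread.

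## 3 Some Statistical Properties

We use the following conditions.

**(C1)** The function $r(\cdot)$ is twice continuously differentiable, $f_1$ and $f_2$ are continuously differentiable on $\Omega$, and $J>0$.

**(C2)** The errors are independent, with one fixed distribution in the foreground and one in the background. Both have mean zero, a bounded density, and finite moments of all orders. Their variances are $\sigma_1^2$ and $\sigma_2^2$.

**(C3)** The kernel $K$ is a radially symmetric density. It is twice continuously differentiable on the closed unit disc, positive in the open disc, and zero elsewhere.

**(C4)** For some $\delta>0$, $n^{-1+\delta}\le h\le n^{-\delta}$.

**(C5)** Let $\omega$ be the slope of the tangent at $P$ relative to the pixel axes. For every $\gamma>0$, $\inf_{j\ge1}j^{1+\gamma}\|j\omega\|>0$, where $\|\cdot\|$ is the distance to the nearest integer.

The case $J<0$ reduces to (C1) by changing the sign of the data. The kernel and both error distributions in the simulations of Qiu and Sun (2007) satisfy (C2) and (C3). Almost every real number satisfies (C5). If the curvature never vanishes, the tangent direction is a local diffeomorphism of $\theta$, so (C5) holds for almost every $\theta$.

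Put $\sigma^2=(\sigma_1^2+\sigma_2^2)/2$, $k(u)=K(u,0)$, $K_1=\iint_{v>0}vK$ and $K_2=\iint u^2K$. Define
$$\beta=\frac{K_2\{\partial_uf_1(P)+\partial_uf_2(P)\}}{2JK_1},\qquad A=\left\{\frac{4\sigma^2\int k^2}{J^2k(0)^2}\right\}^{1/3}.$$
Let $\zeta$ be normal with mean zero and variance $\sigma^2(JK_1)^{-2}\iint u^2K^2$. Independently, let $\mathbb C$ have Chernoff's distribution, which is the law of the maximizer of $B(y)-y^2$ for a two-sided standard Brownian motion $B$.

Finally, let $X$ have density proportional to $k$, and define
$$\mu(b)=\text{the median of }-\kappa X^2/2-bX .$$
The median is unique because the distribution has connected support, and hence it is continuous in $b$. The polynomial $-u(\kappa u/2+b)$ changes sign in $(-1,1)$ only at zero when $|b|\ge|\kappa|/2$. Otherwise it has the sign of $-\kappa$ on a set of $X$-probability greater than $1/2$. Therefore
$$\mu(b)=0\ \text{ if }|b|\ge|\kappa|/2,\qquad \kappa\mu(b)<0\ \text{ if }|b|<|\kappa|/2. \tag{1}$$

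We begin with the direction search.

**Theorem 3.1** *Under (C1)–(C5), for every $\gamma>0$,*
$$\widehat r-r=O_P\!\left(h^2+\frac{N^{\gamma}}{Nh}\right).$$
*If also $Nh^3\ge N^c$ for some $c>0$, then $h^{-2}(\widehat r-r)\cos\alpha\to\mu(0)$ in probability. Both statements remain true if the dividing line is held parallel to the true tangent at $P$.*

Thus even exact knowledge of the tangent leaves a bias of order $h^2$ when $\kappa\ne0$. Our main result shows that the estimated gradient behaves differently. The symbol $\Rightarrow$ denotes convergence in distribution.

**Theorem 3.2** *Assume (C1)–(C5), and let $nh^2\to\lambda\in[0,\infty]$.*

*(i) If $\lambda=0$, then*
$$N^{2/3}h^{1/3}(\widehat r^{\,*}-r)\cos\alpha\ \Rightarrow\ A\,|\zeta|^{2/3}\,\mathbb C. \tag{2}$$

*(ii) If $0<\lambda\le\infty$, then, with $\zeta/\infty=0$,*
$$h^{-2}(\widehat r^{\,*}-r)\cos\alpha\ \Rightarrow\ \mu(\beta+\zeta/\lambda).$$

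*(iii) If $0<\lambda<\infty$, the left side of (2) converges in distribution on the extended real line. The limit equals $A|\lambda\beta+\zeta|^{2/3}\mathbb C$ when $|\lambda\beta+\zeta|>\lambda|\kappa|/2$, and $-\operatorname{sign}(\kappa)\cdot\infty$ otherwise.*

The limit in (2) is symmetric and does not involve the curvature, even when $h^2$ is much larger than the error. Part (iii) describes the transition at $h\asymp N^{-1/4}$. If $\kappa\neq0$, the error there has two possible orders, each with positive limiting probability. It is of order $N^{-7/12}$ when the estimated direction is sufficiently *wrong*, and of the larger order $N^{-1/2}$ when the direction is nearly right.

A deliberate tilt removes the bias in the same way, and its size is known.

**Theorem 3.3** *Under (C1)–(C3) and (C5), the tilted estimator satisfies*
$$N^{4/9}\psi^{-2/3}(\widetilde r-r)\cos\alpha\ \Rightarrow\ A\,\mathbb C .$$

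The direction search gives consistent estimators of $J$ and $\alpha$, through its maximal contrast and its selected direction (Lemma A.3). Combining them with any consistent variance estimators gives a consistent $\widehat A$. If $P(|\mathbb C|\le q)=1-\eta$, the interval
$$\widetilde r\ \pm\ q\,\widehat A\,\psi^{2/3}N^{-4/9}/\cos\widehat\alpha$$
then has limiting coverage $1-\eta$. It requires no estimate of curvature. Its length has order $N^{-4/9-2t/3}$, and the exponent approaches $2/3$ as $t\uparrow1/3$.

The usual two-point argument shows that $2/3$ cannot be exceeded uniformly over curves with bounded second derivatives. Add to $r(\cdot)$ a bump at $\theta$ of width $w=n^{-2/3-\gamma}$ and height $w^2$. For large $n$, at most one pixel changes sides. Indeed, two such pixels would give an integer $1\le j\le Cn^{1/3-\gamma}$ with $\|j\omega\|\le Cn^{-1/3-2\gamma}$, contrary to (C5). Under normal errors the two images therefore cannot be distinguished consistently.

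## 4 A Comparison Of The Two Existing Procedures

Assume the conditions of Section 3, and let $h=N^{-a}$. Suppose that $|\beta|<|\kappa|/2$. This holds wherever $\kappa\ne0$ if the intensities are constant in each region. It also holds for the circular spots simulated by Qiu and Sun (2007), where $\beta=0$. Theorems 3.1 and 3.2 give Table 1.

**Table 1:** Orders of the error. All are exact except the one marked "at most," in which $\gamma>0$ is arbitrary.

| Bandwidth exponent | Search | Gradient | Faster rate |
|---|---|---|---|
| $0<a\le1/4$ | $N^{-2a}$ | $N^{-2a}$ | neither |
| $1/4<a<2/7$ | $N^{-2a}$ | $N^{-(2-a)/3}$ | gradient |
| $a=2/7$ | $N^{-4/7}$ | $N^{-4/7}$ | neither |
| $2/7<a<1/3$ | $N^{-2a}$ | $N^{-(2-a)/3}$ | search |
| $1/3\le a<1/2$ | at most $N^{-(1-a)+\gamma}$ | $N^{-(2-a)/3}$ | search |

Only the first row uses the restriction on $\beta$. The others need just $\kappa\ne0$.

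The error exponent of the gradient procedure is discontinuous in $a$. It jumps from $1/2$ to $7/12$ as $a$ passes $1/4$, and then decreases. Its supremum is $7/12$, whereas that of the search is $2/3$. So the shortcut costs $1/12$ in the exponent when both procedures are tuned as well as possible, although it can be the more accurate one at a common bandwidth.

## 5 Concluding Remarks

We have shown that an error in the direction of the dividing line trades curvature bias for variability. The gradient procedure makes this trade by accident, and the tilted procedure makes it by a known amount.

The results are pointwise in $\theta$. They exclude rational tangent slopes and do not give uniform confidence bands. Our assumptions on the errors are stronger than the finite variance assumed by Qiu and Sun (2007). When $nh^2\to\infty$ and $|\beta|\ge|\kappa|/2$, Theorem 3.2 gives only the bound $o_P(h^2)$. We have not examined the accuracy of the limit laws in small images.

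# Appendix

## A Notation And Preliminary Lemmas

From now on, lengths are measured in pixels. Put
$$H=nh,\qquad Y=nh^2 .$$
By (C4), $(1+Y)/H\le2n^{-\delta}$. The letters $c$ and $C$ denote positive constants. For $|u|\le CH$, the boundary is $v=\Gamma_n(u)=-(\kappa/2+o(1))u^2/n$, uniformly in $u$.

Let $x_s=(s\tan\alpha,s)$ be the point of the ray at height $s$. It corresponds to the radial error $s/(n\cos\alpha)$. Put $K_s(p)=K((p-x_s)/H)$. Let $\chi=1$ on the foreground and $\chi=-1$ on the background. Contrasts and fitted gradients are unchanged if $Z_p$ is replaced by
$$z_p=Z_p-\tfrac12\{f_1(P)+f_2(P)\}=\tfrac12J\chi(p)+e(p)+\varepsilon_p ,$$
where $e(p)=O(h)$ within distance $CH$ of $P$.

We write $R\prec R'$, or $R=O_\prec(R')$, if for every $\gamma>0$ the inequality $|R|\le n^\gamma R'$ holds with probability tending to one, simultaneously for all parameter values under discussion. Two elementary facts are used repeatedly.

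**(F1)** By (C2), each $L_j$ norm of $\sum a_p\varepsilon_p$ is at most $C_j\|a\|_2$. Hence $\sum a_p\varepsilon_p\prec\|a\|_2$ over any deterministic family of $n^C$ vectors $a$. In particular, $\max|\varepsilon_p|\prec1$. Half-planes cut the pixels in at most $n^C$ ways, and $K$ is Lipschitz. Discretizing $s$ therefore gives the bound $1+\|a\|_2$ uniformly for the weights below, which depend on $s$ and on at most two half-planes.

**(F2)** Let $w$ be $K$ times a polynomial. Apply the midpoint rule to $w((\cdot-x)/H)$ on the unit squares centered at the pixels. The absolute errors sum to $O(1)$, because $O(H^2)$ interior squares contribute $O(H^{-2})$ each and $O(H)$ squares meeting the circle contribute $O(H^{-1})$ each.

To count pixels in thin strips, define
$$\Delta(\phi)=\sup_{I,I'}\Big|\#\{p:u_p\in I,\ v_p-\phi u_p\in I'\}-|I||I'|\Big|,$$
where $I\subset[-2H,2H]$ and $I'$ are intervals with $|I'|\le1$.

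**Lemma A.1** *We have $\Delta(0)\prec1$, and $\rho^{-1}\int_{-\rho}^{\rho}\Delta(\phi)\,d\phi\prec1$ for any positive sequence $\rho\to0$. If $H|\phi-\phi'|\le1$, then*
$$\Delta(\phi')\le C\{\Delta(\phi)+H^2|\phi-\phi'|\}. \tag{3}$$

*Proof.* Let $\omega_\phi$ be the slope of the line $v=\phi u$ relative to the pixel axes. It is a smooth function of small $\phi$, with nonzero derivative and $\omega_0=\omega$. Count the pixels column by column. The ends of the strip contribute $O(1)$, and the Erdős–Turán inequality (Kuipers and Niederreiter 1974, Chapter 2, Theorem 2.5) gives
$$\Delta(\phi)\le C+C\sum_{j\le H}j^{-1}\min\{H,\|j\omega_\phi\|^{-1}\}.$$

By (C5), the points $j\omega$ with $0\le j\le L$ are $cL^{-1-\gamma}$-separated modulo one. Thus $\sum_{1\le j\le L}\|j\omega\|^{-1}\le CL^{1+\gamma}\log(2L)$. Summing over dyadic ranges gives $\sum_{j\le H}(j\|j\omega\|)^{-1}\prec1$, which proves the first claim.

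As $\phi$ ranges over $[-\rho,\rho]$, the number $j\omega_\phi$ ranges over an interval of some length $l$ containing $j\omega$. If $l\le\|j\omega\|/2$, the minimum above is at most $2/\|j\omega\|$. Otherwise its average is at most $C(1+l^{-1})\log H\le C\log H/\|j\omega\|$. This proves the second claim.

For (3), enclose a strip of slope $\phi'$ between two strips of slope $\phi$, obtained by moving the endpoints of $I'$ by $2H|\phi-\phi'|$. ∎

Applying the first claim to rectangles gives the following fact.

**(F3)** If $HY'\ge n^c$, the measure placing mass $(HY')^{-1}$ at each point $(u_p/H,v_p/Y')$ converges to Lebesgue measure on bounded rectangles in $[-2,2]\times\mathbb R$. We use this for $Y'=Y$ and $Y'=1+Y$.

A *split* consists of a point $x_s$ and an open or closed half-plane $\Pi$ whose edge passes through $x_s$. Let $D$ be the weighted average in $\Pi$ minus the weighted average outside it. Each estimator maximizes $D$ over a family of splits, since either side of a line may serve as $\Pi$. Let $E$ be the set of pixels in the symmetric difference of $\Pi$ and the foreground, and put $m=\sum_EK_s(p)$.

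**Lemma A.2** *Let $T=\sum K_0\chi z$. Over all splits with $|s|\le CH$,*
$$\tfrac12H^2D=T-\sum_{E}K_s\,(J+2\chi e+2\chi\varepsilon)+O_\prec\big((1+|s|)(1+Y)\big). \tag{4}$$
*Consequently, for each fixed $\eta>0$,*
$$\big|\tfrac12H^2D-T+Jm\big|\le\eta m+O_\prec\big((1+|s|)(1+Y)\big). \tag{5}$$

*Proof.* Let $S=\sum K_s$ and $T_+=\sum K_sz$. Let $Sd_0$ and $T_-$ be the same sums with the signs reversed outside $\Pi$. Then
$$D=\frac{2(T_--d_0T_+)}{S(1-d_0^2)} .$$
By (F2) and the symmetry of $K$, $S=H^2+O(1)$ and $d_0=O(1/H)$. Comparing the foreground with $\{v\le s\}$ gives $\sum K_s\chi=O(H(1+|s|+Y))$. Also, $\sum K_se=O(HY)$ and $\sum K_s\varepsilon\prec H$. Since $T_-\prec H^2$, we obtain
$$\tfrac12H^2D=T_-+O_\prec(1+|s|+Y).$$

Next, $T_-=\sum K_s\chi z-2\sum_EK_s\chi z$. The first sum equals $JS/2+\sum K_s\chi(e+\varepsilon)$. As $K_s-K_0=O(|s|/H)$, it differs from $T$ by $O(1+|s|Y)+O_\prec(1+|s|)$. This proves (4).

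Finally, $\sum_EK_s\chi e=O(hm)$, and $\sum_EK_s\chi\varepsilon\prec1+\sqrt m$ by (F1). These bounds give (5). ∎

Write $(s,\phi)$ for a split whose half-plane lies below the line $v=s+\phi(u-s\tan\alpha)$.

**Lemma A.3** *Suppose that a possibly random family of splits contains $(0,\phi_0)$, where $\phi_0=o_P(1)$. With probability tending to one, the selected split has the form $(\widehat s,\phi)$, with*
$$|\widehat s|+H|\phi|\le C(H|\phi_0|+Y)+O_\prec(1/H).$$
*Its value of $D$ tends to $J$ in probability.*

*Proof.* Put $y=|s|+H|\phi|$. For a small constant $c_0$ and $y\le c_0H$, we claim that
$$cHy-CHY-O_\prec(1)\le m(s,\phi)\le CH(y+Y)+O_\prec(1). \tag{6}$$
The pixels contributing to $m$ satisfy $|u|\le2H$ and $|v|\le C(y+Y)$, so the upper bound follows from $\Delta(0)\prec1$. On one of the intervals $\pm[H/4,H/2]$, the line has constant sign and absolute height at least $y/4$. The rectangle over that interval between absolute heights $CY$ and $y/4$, on the side of the line, has all its pixels in $E$. There $K_s\ge c$, which gives the lower bound.

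All other splits with $|s|\le CH$ have $m\ge cH^2$. Indeed, $m/H^2$ is uniformly approximated by the $K$-measure of the symmetric difference of two half-planes. This measure is continuous on a compact parameter set and vanishes only when the half-planes coincide.

The ray meets $\Gamma$ only at $P$, and does so transversally. For $|s|>CH$ with $C$ large, the disc therefore misses $\Gamma$, and $D=o_P(1)$ uniformly. In contrast, $T=H^2(J/2+o_P(1))$, so $D(0,\phi_0)\to J$ by (5) and (6).

Now compare the selected split with $(0,\phi_0)$ in (5). For small $\gamma$,
$$n^\gamma(1+|s|)(1+Y)=n^\gamma+o(H|s|+HY).$$
The splits with $m\ge cH^2$ are therefore excluded, and (6) gives the stated bound. The selected split then has $m=o_P(H^2)$, so its value of $D$ tends to $J$. ∎

**Lemma A.4** *If $HY\ge n^c$, then uniformly for $(a,b)$ in compact sets,*
$$\frac{\frac12H^2D(aY,bh)-T}{HY}=-JF(a,b)+o_P(1),\qquad F(a,b)=\int k(u)\,\big|a+bu+\kappa u^2/2\big|\,du .$$

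*Proof.* In the coordinates $(u/H,v/Y)$, the line tends to $a+bu$, the curve to $-\kappa u^2/2$, and the weight to $k(u)$, all uniformly. By (F3), $m/(HY)\to F$ along every convergent sequence of pairs $(a,b)$, and hence uniformly on compact sets. Now apply (5), noting that $(1+Y)^2/(HY)$ is bounded by a negative power of $n$. ∎

## B Proof Of Theorem 3.1

Lemma A.3 with $\phi_0=0$ gives
$$|\widehat s|+H|\phi|\le CY+O_\prec(1/H). \tag{7}$$
Dividing by $n$ proves the first statement.

If $HY=Nh^3\ge N^c$, then $(\widehat s/Y,\phi/h)$ is tight by (7). By Lemma A.4, it suffices to show that $F$ has the unique minimizer $(\mu(0),0)$. This is clear when $\kappa=0$.

For $\kappa\ne0$, let $u_0$ be the median of $|X|$ and put $\tau(u)=\operatorname{sign}\{\kappa(u^2-u_0^2)\}$. Then $\int k\tau=\int uk\tau=0$, so
$$F(a,b)\ge\int k(u)\tau(u)\,\kappa u^2/2\,du .$$
Equality holds exactly when $a+bu+\kappa u^2/2$ vanishes at $\pm u_0$. This means $b=0$ and $a=-\kappa u_0^2/2=\mu(0)$.

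The same argument applies to the family of lines parallel to the tangent. ∎

## C Proof Of Theorem 3.2

We first describe the estimated direction. With $q=(p-x_s)/H$, put
$$g(s)=(g_u(s),g_v(s))=H^{-2}\sum_pK(q)\,q\,z_p,\qquad \widehat\phi=-g_u(0)/g_v(0).$$
Let $\phi(s)$ be the slope of the line orthogonal to $G(x_s)$.

**Lemma C.1** *There are random variables $\zeta_n\Rightarrow\zeta$ such that*
$$\widehat\phi=h\beta+\zeta_n/H+o_P(h+1/H). \tag{8}$$
*For each fixed $M$, over $|s|\le M(1+Y)$,*
$$\phi(s)-\widehat\phi\prec(1+Y)^2/H^2. \tag{9}$$

*Proof.* Riemann approximation gives $g_v(0)\to-JK_1$ in probability. Let $w_s(p)=K(q)q_u$, so that $H^2g_u(s)=\sum w_sz$. By Lyapunov's theorem, $H^{-1}\sum w_0\varepsilon$ is asymptotically normal with variance $\sigma^2\iint u^2K^2$. Taylor expansion on each side of $\Gamma$ gives
$$H^{-2}\sum w_0e=\tfrac12hK_2\{\partial_uf_1(P)+\partial_uf_2(P)\}+o(h).$$
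The normal derivatives do not contribute because $w_0$ is odd in $u$.

To prove (8), it remains to show that $\sum w_0\chi=o(H(1+Y))$. Take a smooth function $\tau$ equal to $-\operatorname{sign}(v)$ for $|v|\ge1$, and put $\chi_L(p)=\tau(v_p/\{L(1+Y)\})$ for a fixed $L\ge1$. The integral of $w_0\chi_L$ vanishes by oddness. The midpoint rule then gives $\sum w_0\chi_L=O(1+H/L)$, with a constant independent of $L$ once $n$ is large. The function $w_0(\chi-\chi_L)$ is supported where $|v|\le CL(1+Y)$. In the coordinates $(u/H,v/(1+Y))$ its limit is odd in $u$, so its sum is $o(H(1+Y))$ by (F3). Letting $L\to\infty$ proves (8).

For (9), note that $w_s-w_0=O(|s|/H)$. The errors and $e$ thus contribute $O_\prec(1+|s|)$ and $O(|s|Y)$ to $\sum(w_s-w_0)z$. Replacing $\sum(w_s-w_0)\chi$ by its integral costs $O(1)$ on the squares that miss $\Gamma$, by (F2), and $O(|s|)$ on the $O(H)$ squares that meet it. Replacing $\chi$ by $-\operatorname{sign}(v)$ in the integral costs $O(|s|Y)$, and the resulting integral is zero. Hence
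$$g_u(s)-g_u(0)\prec(1+Y)^2/H^2 .$$
We also have $g_v(s)-g_v(0)\prec(1+Y)/H$ and $g_u(0)\prec(1+Y)/H$.

By (F2), the normalized matrix of the local linear fit is $\operatorname{diag}(1,K_2,K_2)+O(H^{-2})$. So $G(x_s)$ is a positive multiple of $g(s)+O_\prec(H^{-2})$. Taking ratios proves (9). ∎

The next lemma treats lines that cross the boundary once. It is stated so as to cover Theorem 3.3 as well.

**Lemma C.2** *Let $Y=O(1)$. Let $\rho\le1/H$ satisfy $h/\rho\to\lambda'<\infty$ and $V:=(\rho H^2)^{1/3}\ge n^c$. Suppose that $\widehat s$ maximizes the contrast when the line through $x_s$ has slope $\phi(s)$, and that there are random slopes $\widehat\phi$ and $\widetilde\phi$ with the following properties.*

*(a) $\widehat\phi/\rho\Rightarrow\Phi$, and $\phi(s)-\widehat\phi\prec H^{-2}$ on each bounded interval of $s$.*

*(b) $\Delta(\widehat\phi)\prec1$.*

*(c) $\widetilde\phi$ is independent of the errors in the band $\{|u|\le H,\ |v|\le H^{1/10}\}$, and $H^2|\widehat\phi-\widetilde\phi|\prec V^{7/4}$.*

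*Then, with $\mathbb C$ independent of $\Phi$,*
$$\big(\widehat\phi/\rho,\ H\widehat s/V^2\big)\Rightarrow\big(\Phi,\ A|\Phi|^{2/3}\mathbb C\big)\quad\text{on }\{|\Phi|>\lambda'|\kappa|/2\}.$$
*That is, expectations converge for bounded continuous functions that vanish unless their first argument lies in a compact subset of $\{x:|x|>\lambda'|\kappa|/2\}$.*

*Proof.* By (c), $(\widehat\phi-\widetilde\phi)/\rho\to0$ in probability. We may therefore work on the event that $\widetilde\phi/\rho$ lies in a compact set of the stated kind. Lemma A.3 gives $\widehat s=O_P(1)$, so it suffices to consider $|s|\le M$ for a fixed large $M$.

*Step 1: reduction to a strip.* The sum in (4) now involves $O(H)$ pixels, all with $v=O(1)$. On them, $K_s=k(u/H)+O(1/H)$ and $e=O(1/H)$. The dividing line is within $O_\prec(1/H)$ of the line $v=s+\widehat\phi u$. By (b), replacing the first line by the second moves $O_\prec(1)$ pixels.

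Put $I_p(s,\phi)=1\{v_p-\phi u_p\le s\}-1\{v_p-\phi u_p\le0\}$, and define
$$d(s)=\sum k(u_p/H)\chi(p)I_p(s,\widehat\phi),\qquad W_\phi(s)=\sum k(u_p/H)\varepsilon_pI_p(s,\phi).$$
Up to a term that does not depend on $s$, equation (4) becomes
$$\tfrac12H^2D=Jd(s)+2W_{\widehat\phi}(s)+O_\prec(1). \tag{10}$$

*Step 2: the drift.* Let $\ell(u)=\Gamma_n(u)-\widehat\phi u$. A pixel is in the foreground exactly when $v-\widehat\phi u\le\ell(u)$. For $|u|\le H$ we have $|\Gamma_n(u)|\le(\lambda'|\kappa|/2+o(1))\rho|u|$. Therefore
$$\operatorname{sign}\ell(u)=-\operatorname{sign}(\widehat\phi u),\qquad c\rho|u|\le|\ell(u)|\le C\rho|u|. \tag{11}$$

Define the nonincreasing function
$$\Psi(w)=\int k(u/H)\operatorname{sign}\{\ell(u)-w\}\,du .$$
By (11) and the symmetry of $k$, $\Psi(0)=0$ *exactly*, whatever the curvature. Also, $|\Psi(w)|\asymp\min(|w|/\rho,H)$. Since $\ell(u)=-\widehat\phi u(1+o(1))$ for $u=o(H)$,
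$$\Psi(w)=-\{2k(0)+o(1)\}\,w/|\widehat\phi|\qquad\text{for }w=o(\rho H).$$

Each set $\{u\in[-H,H]:\ell(u)\ge w\}$ consists of at most two intervals. Indeed, for large $n$, $\ell$ is convex or concave if $\kappa\ne0$, and monotone if $\kappa=0$.

Divide the strip defining $d(s)$ into $L=\lceil V^{1/2}\rceil$ parallel strips of equal width. In each, bound $\chi$ above and below by its values on the two edges. Summation by parts in $u$ compares each resulting sum with its integral, with error at most $C\Delta(\widehat\phi)$. The integrals form upper and lower Riemann sums for the monotone function $\Psi$. Hence
$$\Big|d(s)-\int_0^s\Psi(w)\,dw\Big|\le CL\Delta(\widehat\phi)+|s\Psi(s)|/L .$$

Set $s=V^2y/H$, and note that $V^2/H=\rho H/V$. Uniformly for bounded $y$,
$$d(s)/V=-k(0)\,y^2\rho/|\widehat\phi|+o_P(1). \tag{12}$$
Moreover, with probability tending to one,
$$d(s)/V\le-c|y|\qquad\text{whenever }|y|\ge1\text{ and }|s|\le M. \tag{13}$$

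*Step 3: the noise.* By (b) and (c), $I_p(s,\widehat\phi)$ and $I_p(s,\widetilde\phi)$ differ at $O_\prec(V^{7/4})$ pixels. So (F1) gives $W_{\widehat\phi}-W_{\widetilde\phi}\prec V^{7/8}$ uniformly in $s$. By (3), $\Delta(\widetilde\phi)=o_P(V^2)$.

Condition on $\widetilde\phi$. All pixels entering $W_{\widetilde\phi}$ lie in the band of (c), so this process is a two-sided partial sum of independent centered variables. Its variance at $s$ is at most $CH|s|+o_P(V^2)$, uniformly for $|s|\le M$.

Relation (11) also holds with $\widetilde\phi$ in place of $\widehat\phi$. Thus, outside $|u|\le C|s|/\rho$, one half of the strip is foreground and the other half is background. For fixed $y$, the variance is therefore
$$\sigma^2H|s|\int k^2+O\big(s^2/\rho+\Delta(\widetilde\phi)\big)=V^2\Big\{\sigma^2|y|\int k^2+o_P(1)\Big\}.$$
The summands have bounded third moments, and $V\to\infty$. The invariance principle for triangular arrays gives
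$$V^{-1}W_{\widetilde\phi}(V^2y/H)\Rightarrow\sigma\Big(\int k^2\Big)^{1/2}B(y)$$
locally uniformly in $y$, conditionally on $\widetilde\phi$ in probability. The conditional limit does not depend on $\widetilde\phi$, so $B$ is independent of $\Phi$.

*Step 4: the maximizer.* By Kolmogorov's inequality, the conditional probability that $|W_{\widetilde\phi}|/V$ exceeds $c2^j$ somewhere in $2^j\le|y|\le2^{j+1}$ is at most $C2^{-j}$. Together with (10) and (13), this shows that $H\widehat s/V^2$ is tight. By (10), (12) and Step 3, the centered and rescaled criterion converges to
$$2\sigma\Big(\int k^2\Big)^{1/2}B(y)-Jk(0)\,y^2/|\Phi| .$$
This process is continuous, tends to $-\infty$, and has an almost surely unique maximizer. Tight approximate maximizers therefore converge to that maximizer (Kim and Pollard 1990, Theorem 2.7), jointly with $\widehat\phi/\rho$. By Brownian scaling, the maximizer of $aB(y)-by^2$ has the law of $(a/b)^{2/3}\mathbb C$. This gives the result. ∎

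We can now prove the theorem.

Suppose first that $\lambda>0$. By (8), $\widehat\phi/h\Rightarrow\beta+\zeta/\lambda$. Lemma A.3 gives $\widehat s=O_P(Y)$, and (9) gives $\phi(s)/h=\widehat\phi/h+o_P(1)$ uniformly for $|s|\le MY$. The unique minimizer of $F(\cdot,b)$ is $\mu(b)$. Lemma A.4 therefore yields
$$\widehat s/Y-\mu(\widehat\phi/h)\to0\quad\text{in probability}, \tag{14}$$
which proves (ii).

Suppose next that $\lambda<\infty$. We apply Lemma C.2 with $\rho=1/H$, $V=H^{1/3}$ and $\lambda'=\lambda$. Lemma C.1 gives (a), with $\Phi=\lambda\beta+\zeta$.

To verify (b), write $g(0)=\mathbb E\,g(0)+\xi/H$, where $\xi=H^{-1}\sum K(q)q\,\varepsilon_p$ is tight. Rudelson and Vershynin (2015, Theorem 1.1) proved that if a random vector has independent coordinates with densities bounded by $C_0$, then its orthogonal projection on any two-dimensional subspace has density at most $(CC_0)^2$. The Gram matrix of the two coefficient vectors of $\xi$ tends to a positive multiple of the identity. Hence $\xi$ has a uniformly bounded joint density.

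For fixed $\xi_v\in[-M,M]$, $H\widehat\phi$ is an affine function of $\xi_u$ whose slope is bounded away from zero. It is also bounded on $\{|\xi|\le M\}$. Thus
$$\mathbb E\big[\Delta(\widehat\phi);\,|\xi|\le M\big]\le C_MH\int_{|\phi|\le C_M/H}\Delta(\phi)\,d\phi\prec1$$
by Lemma A.1. Markov's inequality and the tightness of $\xi$ give (b).

For (c), define $\widetilde\phi$ in the same way as $\widehat\phi$, after setting the errors in the band to zero. The band has $O(H^{11/10})$ pixels, so (F1) gives $H^2|\widehat\phi-\widetilde\phi|\prec H^{11/20}\le V^{7/4}$.

Now $H\widehat s/V^2=H^{1/3}\widehat s$ is the left side of (2). If $\lambda=0$, then $|\Phi|>0$ almost surely, and Lemma C.2 proves (i). If $0<\lambda<\infty$, the lemma gives the limit in (iii) on $\{|\Phi|>\lambda|\kappa|/2\}$. On $\{|\Phi|<\lambda|\kappa|/2\}$, relations (1) and (14) show that $H^{1/3}\widehat s$ diverges with the sign of $-\kappa$. The remaining event has probability zero. This proves (iii). ∎

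## D Proof Of Theorem 3.3

Here $H=N^{1/6}$ and $Y=1/H$. Take $\rho=N^{-t}$. Then $\rho\le1/H$, $h/\rho\to0$, and $V^3=N^{1/3-t}$ is a positive power of $N$.

Orient the $u$-axis so that the rotation increases the slope. Let $\widehat\phi$ be the slope of the tilted line, so that $\phi(s)\equiv\widehat\phi$, and let $\widetilde\phi=\tan\psi$. By (7), the slope selected by the search is $O_\prec(H^{-2})$. Hence $H^2|\widehat\phi-\widetilde\phi|\prec1$. Since $\widetilde\phi$ is independent of the data, conditions (a) and (c) of Lemma C.2 hold with $\Phi=U$.

The variable $\widetilde\phi/\rho$ is bounded and has a bounded density. Lemma A.1 and Markov's inequality give $\Delta(\widetilde\phi)\prec1$, and (3) then gives (b).

Lemma C.2 with $\lambda'=0$ now yields $(H\psi^2)^{-1/3}\widehat s\Rightarrow A\mathbb C$. Since $\widehat s=n(\widetilde r-r)\cos\alpha$ and $nH^{-1/3}=N^{4/9}$, the theorem follows. ∎
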